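\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\depth}{\mathrm{depth}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\clip}{\mathrm{clip}}

\begin{document}
\title{Limits of deep neural network expressivity\\ for optimal stopping with non-Lipschitz dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How large must a ReLU network be, in the worst case, to approximate the value function of an optimal stopping problem with $T$ time steps? We consider the framework of Gonon (2022), in which each transition is approximated to accuracy $\delta$ by a network of size $\delta^{-\alpha}$ and Lipschitz constant $\delta^{-\zeta}$, up to polynomial factors in the dimension $d$. Polynomial size bounds were known under a condition that forces $\zeta<1/(T-1)$. We remove this condition and show that the best exponent of $1/\varepsilon$, for $L^2$-error $\varepsilon$, lies between $\alpha\Lambda$ and $\max(2,\alpha\Lambda)$. The number $\Lambda$ is explicit and equals $(1+\zeta)^{T-1}$ if enough moments exist. This determines the exponent whenever $\alpha\Lambda\ge2$, with no restriction on depth or weights. If all networks have depth polynomial in $d$ and the logarithm of the inverse accuracy, the exponent is $\max(2,\alpha\Lambda)$ for all parameter values. For $\alpha,\zeta>0$ we also construct discrete diffusions with unit step size and a call payoff for which constant accuracy requires size $2^{\Omega(d)}$ once $T\ge1+\log d/\log(1+\zeta)$. This threshold is asymptotically sharp for discrete diffusions. The lower bounds use counting, so the hard coefficients are not explicit.
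\end{abstract}

\section{Introduction}

Neural networks are a standard tool for optimal stopping and Bermudan option pricing in high dimensions, see, for instance, \cite{KKT10} and \cite{BCJ19}. Part of the theory behind these methods consists of expression rates: a price in dimension $d$ is approximated with error $\varepsilon$ by a network of size at most $\kappa d^{\mathfrak q}\varepsilon^{-\mathfrak r}$. Such results are due to \cite{GHJW18} and \cite{GS21} for European options, to \cite{RZ20} for games and to \cite{JKK25} for discounted control problems with Lipschitz transitions. For optimal stopping they were proved by \cite{G22}, and \cite{YW25} treat the dual problem.

The main theorem of \cite{G22} allows transitions that are not Lipschitz. A network approximating a transition to accuracy $\delta$ may have size of order $\delta^{-\alpha}$ and Lipschitz constant of order $\delta^{-\zeta}$, which on bounded sets corresponds to H\"older continuity with exponent $1/(1+\zeta)$. The theorem requires a condition that implies $\zeta<1/(T-1)$, where $T$ is the number of time steps. It therefore excludes square-root coefficients, for which $\zeta=1$, as soon as $T\geq2$. Moreover, even for $\zeta=0$ the proof gives an exponent $\mathfrak r\ge8\cdot12^{T-1}$. Remark~3.7 of that article raises the question of what happens for large $T$.

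In this article we ask which of these features belong to the proof and which belong to the problem. The condition on $\zeta$ can be dropped. Exponential growth of $\mathfrak r$ in $T$ can be avoided if $\zeta=0$, and cannot be avoided if $\alpha,\zeta>0$. More precisely, we define a number $\Lambda$ from the parameters of the framework and prove that the best exponent valid throughout the framework satisfies
\[
\max(1,\alpha\Lambda)\le\mathfrak r^*\le\max(2,\alpha\Lambda).
\]
The bounds agree if $\alpha\Lambda\geq2$. Among networks of moderate depth, as defined in Section~\ref{subsec:DNN}, the upper bound is always the exact value. For unrestricted depth and $\alpha\Lambda<2$ we do not close the gap. For discrete diffusions with $\alpha,\zeta>0$, we show that the worst-case size becomes exponential in $d$ at about $\log d/\log(1+\zeta)$ time steps.

Several ingredients are known. The upper bound uses multilevel Monte Carlo (\cite{H01}, \cite{Gi08}), which was applied to repeatedly nested expectations by \cite{SW23}. \cite{J25} used it to show that approximation classes with size exponent above two are stable under averaging, and Lemma~\ref{lem:closure} is a network version of his result. That H\"older exponents multiply under composition, and that this governs optimal rates, is familiar from \cite{SH20}. Our lower bounds use the sign-pattern count of \cite{BHLM19}, in the spirit of \cite{Y17}, and the bit extraction technique of \cite{BMM98}, see also \cite{Y18}. What we add is the exponent $\Lambda$, including the interaction between heavy tails and local approximation, matching bounds for it, and the threshold in $T$.

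The lower bounds of \cite{GIJK21} and \cite{GGJ23} concern explicit functions and networks of limited depth. Ours cover every depth, but they are worst-case statements and say nothing about a given model such as Black--Scholes. For barriers to explicit lower bounds at arbitrary depth we refer to \cite{VRPS21}.

Section~\ref{sec:Prelim} fixes the stopping problem and the conventions for networks. Section~\ref{sec:Results} states the results, first in the general framework and then for discrete diffusions. The proofs are collected in Section~\ref{sec:Proofs}.

\subsection{Notation}
We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the Euclidean, $\ell^1$- and Frobenius norms, $z^+=\max(z,0)$ and $\clip_{[a,b]}(z)=\min(\max(z,a),b)$. For a map of two vector arguments, $\Lip$ refers to the distance $\|x-x'\|+\|y-y'\|$. The letter $C$ denotes a constant that may change between occurrences. It is absolute unless we indicate otherwise.

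\section{Preliminaries}\label{sec:Prelim}

\subsection{The optimal stopping problem}
Let $T\in\N$. For each $d\in\N$ we are given measurable maps $f^d_t\colon\R^d\times\R^d\to\R^d$, independent $\R^d$-valued random vectors $Y^d_0,\ldots,Y^d_{T-1}$ and a reward $g_d\colon\{0,\ldots,T\}\times\R^d\to\R$. The state evolves by $X^d_{t+1}=f^d_t(X^d_t,Y^d_t)$, starting from a value independent of the noise. The value function of the problem $\sup_\tau\E[g_d(\tau,X^d_\tau)]$ is given by $V_d(T,\cdot)=g_d(T,\cdot)$ and
\begin{equation}\label{eq:DP}
V_d(t,x)=\max\big(g_d(t,x),\,\E[V_d(t+1,f^d_t(x,Y^d_t))]\big),\qquad t<T.
\end{equation}
The expectation in \eqref{eq:DP} is the continuation value. Errors are measured with a probability measure $\rho^d$ on $\R^d$: an \emph{$\varepsilon$-approximation} of a function is a network within distance $\varepsilon$ of it in $L^2(\rho^d)$.

\subsection{Deep neural networks}\label{subsec:DNN}
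A network of depth $L$ is a composition of $L$ affine maps, with $z\mapsto z^+$ applied componentwise between consecutive maps. Its size is the number of non-zero weights and biases, which may be arbitrary real numbers. If some weight matrix vanishes, then the network is constant and one layer suffices. We may and do therefore assume that $\depth\le\size+1$.

A family of networks indexed by $d$ and an accuracy $\delta\in(0,1]$ has \emph{moderate depth} if the depths are bounded by a polynomial in $d$ and $\log(1/\delta)$.

\section{Upper and Lower Bounds for Optimal Stopping Problems}\label{sec:Results}

\subsection{Framework}
Fix parameters $\alpha,\beta>0$, $\zeta,p\ge0$ and $m\in\N$, and set $k=m\max(p,2)\ge2$.

\begin{assumption}\label{ass:main}
There are $c\geq1$ and $q\ge0$ such that the following hold for all $d$, $t$ and $\delta\in(0,1]$.
\begin{itemize}
\item[(i)] There is a network $\eta_{\delta,d,t}$ with $\size(\eta_{\delta,d,t})\le cd^q\delta^{-\alpha}$, $\Lip(\eta_{\delta,d,t})\le cd^q\delta^{-\zeta}$ and
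\[
\|f^d_t(x,y)-\eta_{\delta,d,t}(x,y)\|\le\delta cd^q(1+\|x\|^p+\|y\|^p),\qquad x,y\in[-\delta^{-\beta},\delta^{-\beta}]^d.
\]
\item[(ii)] We have $|g_d(t,0)|\le cd^q$, and there is a network $\phi_{\delta,d,t}$ with $\size(\phi_{\delta,d,t})\le cd^q\delta^{-\alpha}$, $\Lip(\phi_{\delta,d,t})\le cd^q$ and
\[
|g_d(t,x)-\phi_{\delta,d,t}(x)|\le\delta cd^q(1+\|x\|^p),\qquad x\in\R^d.
\]
\item[(iii)] We have $\E[\|Y^d_t\|^{2k}]\le cd^q$, $\int\|x\|^{2k}\rho^d(dx)\le cd^q$ and
\[
\E[\|f^d_t(x,Y^d_t)\|^{2k}]\le cd^q(1+\|x\|^{2k}),\qquad x\in\R^d.
\]
\end{itemize}
\end{assumption}

Letting $\delta\to0$ in (ii) shows that $|g_d(t,x)|\le cd^q(1+\|x\|)$. By (iii), the expectations in \eqref{eq:DP} are then finite.

\begin{remark}
These are the hypotheses of \citet[Theorem~3.8]{G22}, except for three that we omit. The first is the condition
\begin{equation}\label{eq:old}
\zeta<\frac{\min(1,\beta m-\theta)}{T-1}.
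\end{equation}
The others are the bounds $\|f^d_t(0,0)\|\le cd^q$ and $\|\eta_{\delta,d,t}(x,y)\|\le cd^q\delta^{-\theta}(2+\|x\|+\|y\|)$. The examples in Theorem~\ref{thm:lower} and Proposition~\ref{prop:dim} satisfy these two bounds with $\theta=0$, so they also limit the original theorem.
\end{remark}

The rates are expressed through the recursion
\[
z_0=p-1,\qquad\lambda_j=\max(z_j,1/\beta),\qquad z_{j+1}=z_j+\zeta\lambda_j,\qquad j\geq0,
\]
and the number
\begin{equation}\label{eq:Lambda}
\Lambda=\max\Big((1+\zeta)^{T-1},\ \frac{\lambda_{T-1}}{k-1}\Big).
\end{equation}
The first term describes how errors are amplified on bounded sets. The second describes the same effect at distance $\varepsilon^{-1/(k-1)}$ from the origin, the largest distance that the moment bounds do not render negligible. Since $\lambda_j\le\lambda_{j+1}\le(1+\zeta)\lambda_j$ and $p\le k$, the number $\Lambda$ is non-decreasing in $T$, and
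\begin{equation}\label{eq:light}
\Lambda=(1+\zeta)^{T-1}\qquad\text{whenever}\qquad\beta(k-1)\ge1.
\end{equation}

\subsection{The optimal exponent}
We begin with the upper bound, in which the dependence on $T$ is explicit.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass:main} holds. Let $r_0>2$ and $r\ge\max(r_0,\alpha\Lambda)$. There is a constant $C$, depending only on $k$ and $r_0$, such that for all $d$, $t$ and $\varepsilon\in(0,1]$ the function $V_d(t,\cdot)$ has an $\varepsilon$-approximation $\psi_{\varepsilon,d,t}$ with
\[
\size(\psi_{\varepsilon,d,t})\le(2cd^{q+1})^{CTr}\,\varepsilon^{-r}.
\]
The same holds for the continuation value. If the networks in Assumption~\ref{ass:main} have moderate depth, then so do the $\psi_{\varepsilon,d,t}$, for fixed $T$.
\end{theorem}

The main lower bound shows that $\alpha\Lambda$ cannot be reduced.

\begin{theorem}\label{thm:lower}
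Let $T,\alpha,\beta,\zeta,p,m$ be given. For each of the two inequalities below there are a family of problems satisfying Assumption~\ref{ass:main}, a constant $a>0$ and, for infinitely many $d$, a number $0<\varepsilon_d\le2^{-ad}$, such that the inequality holds for every $\varepsilon_d$-approximation $\psi$ of $V_d(0,\cdot)$:
\begin{align}
\size(\psi)&\ge\frac ad\,\varepsilon_d^{-\max(1,\alpha\Lambda)},\label{eq:low1}\\
\size(\psi)\,\depth(\psi)&\ge\frac ad\,\varepsilon_d^{-\max(2,\alpha\Lambda)}.\label{eq:low2}
\end{align}
In the family for \eqref{eq:low2}, the networks in Assumption~\ref{ass:main} have bounded depth.
\end{theorem}

Let $\mathfrak r^*$ be the infimum of all $\mathfrak r$ with the following property: for each family satisfying Assumption~\ref{ass:main} there are $\kappa,\mathfrak q$ such that every $V_d(t,\cdot)$ has $\varepsilon$-approximations of size at most $\kappa d^{\mathfrak q}\varepsilon^{-\mathfrak r}$, for all $\varepsilon\in(0,1]$. Define $\mathfrak r^*_{\rm mod}$ in the same way, with moderate depth required both in Assumption~\ref{ass:main} and of the approximations.

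\begin{corollary}\label{cor:exponent}
For all parameter values,
\[
\max(1,\alpha\Lambda)\le\mathfrak r^*\le\max(2,\alpha\Lambda),\qquad\mathfrak r^*_{\rm mod}=\max(2,\alpha\Lambda).
\]
In particular $\mathfrak r^*=\alpha\Lambda$ if $\alpha\Lambda\ge2$, and the infimum is attained if $\alpha\Lambda>2$.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. In Theorem~\ref{thm:lower} we have $d=O(\log(1/\varepsilon_d))$. Hence neither a factor $d^{\mathfrak q}$ nor a moderate depth can make up for a smaller exponent.
\end{proof}

\begin{remark}
Condition \eqref{eq:old} is not needed for polynomial rates, but it has the right order for a different property. Fix $\alpha$, suppose $\beta(k-1)\ge1$ and let $\zeta$ vary with $T$. Then $\mathfrak r^*$ stays bounded as $T\to\infty$ if and only if $\zeta T$ stays bounded.
\end{remark}

For $\zeta=0$ the exponent of $1/\varepsilon$ does not depend on $T$, while Theorem~\ref{thm:upper} gives an exponent of $d$ that is linear in $T$. The next result shows that this growth is necessary.

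\begin{proposition}\label{prop:dim}
Let $T\ge2$ and $q>0$. There is a family satisfying Assumption~\ref{ass:main} with this $q$, and with $c$ depending only on $k$, such that every size bound $\kappa d^{\mathfrak q}$ for $\frac14$-approximations of $V_d(0,\cdot)$ has
\[
\mathfrak q\ge\alpha q\sum_{i=0}^{T-2}(1+\zeta)^i .
\]
In this family the error bound in Assumption~\ref{ass:main}(i) holds for all $x,y\in\R^d$.
\end{proposition}

\subsection{Discrete diffusion models}
Let $\Delta\in(0,1]$, let $W^d$ be a $d$-dimensional Brownian motion and consider
\begin{equation}\label{eq:euler}
X^d_{t+1}=X^d_t+\mu^d_t(X^d_t)\Delta+\sigma^d_t(X^d_t)\big(W^d_{(t+1)\Delta}-W^d_{t\Delta}\big).
\end{equation}
Our hypothesis on the coefficients is that of \citet[Assumption~3]{G22}.

\begin{assumption}\label{ass:diff}
There are $c\ge1$ and $q\ge0$ such that for all $d$, $t$ and $\delta\in(0,1]$ there are networks $\hat\mu$, $\hat\sigma$ of size at most $cd^q\delta^{-\alpha}$ and Lipschitz constant at most $cd^q\delta^{-\zeta}$ with
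\begin{align*}
\|\mu^d_t(x)-\hat\mu(x)\|+\|\sigma^d_t(x)-\hat\sigma(x)\|_F&\le\delta cd^q(1+\|x\|),\\
\|\mu^d_t(x)\|+\|\sigma^d_t(x)\|_F&\le cd^q(1+\|x\|)
\end{align*}
for all $x\in\R^d$. The rewards satisfy Assumption~\ref{ass:main}(ii) with $p=2$, and each moment of $\rho^d$ is bounded by a polynomial in $d$.
\end{assumption}

\begin{theorem}\label{thm:diff}
Let $\alpha,\zeta>0$.
\begin{itemize}
\item[(i)] Suppose Assumption~\ref{ass:diff} holds. For fixed $T$ and any $\mathfrak r>\max(2,\alpha(1+\zeta)^{T-1})$, the value function has $\varepsilon$-approximations of size at most $\kappa d^{\mathfrak q}\varepsilon^{-\mathfrak r}$ for some $\kappa,\mathfrak q$. Moreover, for any $\zeta'>\zeta$ it has $\varepsilon$-approximations $\psi$ with
\[
\log\size(\psi)\le C'T(1+\zeta')^T\log(2d/\varepsilon),
\]
where $C'$ depends only on $\zeta'$ and the constants in Assumption~\ref{ass:diff}.
\item[(ii)] For all large odd $d$ there are a measure $\rho^d$, a Lipschitz drift and a H\"older volatility, all independent of $t$, $T$ and $\Delta$, with the following properties. Together with the call payoff $g_d(t,x)=x_d^+$ they satisfy Assumption~\ref{ass:diff}, with constants depending only on $\alpha$ and $\zeta$. Every network that approximates $V_d(0,\cdot)$ with error at most
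\begin{equation}\label{eq:epsdT}
\frac18\Big(\frac{\Delta}{\mathrm e^2}\Big)^{1+1/\zeta}\,2^{-d/(2\alpha(1+\zeta)^{T-1})}
\end{equation}
has size at least $2^{d/2}/(Cd)$.
\end{itemize}
\end{theorem}

For fixed $T$ and $\Delta$, part (ii) shows that the exponent $\alpha(1+\zeta)^{T-1}$ is necessary already for discrete diffusions. If $\zeta=1$ and $\alpha\ge1$, the only non-zero entry of the volatility can be taken to be $\sqrt{\min(|x_d|,1)}$. Letting $T$ grow with $d$, we obtain the announced threshold.

\begin{corollary}\label{cor:threshold}
Let $\alpha,\zeta>0$ and $T_d=\log d/\log(1+\zeta)$.
\begin{itemize}
\item[(i)] If $T\ge T_d+1$, then the models in Theorem~\ref{thm:diff}(ii) require size $2^{d/2}/(Cd)$ for error $a\Delta^{1+1/\zeta}$, where $a>0$ depends only on $\alpha$ and $\zeta$.
\item[(ii)] Fix $\vartheta\in(0,1)$ and the constants in Assumption~\ref{ass:diff}. If $d$ is large and $T\le(1-\vartheta)T_d$, then size $\exp(d^{1-\vartheta/2})$ suffices for error $1/d$ in every such model.
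\end{itemize}
\end{corollary}
\begin{proof}
In (i) we have $(1+\zeta)^{T-1}\ge d$, so the last factor in \eqref{eq:epsdT} is at least $2^{-1/(2\alpha)}$. For (ii), apply Theorem~\ref{thm:diff}(i) with $\zeta'$ so close to $\zeta$ that $(1+\zeta')^T\le d^{1-3\vartheta/4}$.
\end{proof}

The error in (i) is a constant for $\Delta=1$. For the Euler scheme on $[0,1]$, with $\Delta=1/T$ and $T=\lceil T_d\rceil+1$, it is of the order of a negative power of $\log d$.

\section{Proofs}\label{sec:Proofs}

Section~\ref{subsec:aux} introduces the scales that are used in both the upper and the lower bound. Theorem~\ref{thm:upper} is proved in Section~\ref{subsec:upper}. Section~\ref{subsec:tables} provides Boolean functions whose network complexity is known up to small factors, and Sections~\ref{subsec:lower} and~\ref{subsec:diff} embed them in stopping problems. We usually drop the index $d$.

\subsection{Auxiliary results}\label{subsec:aux}

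\begin{lemma}\label{lem:calculus}
Let $\Phi_1,\ldots,\Phi_n$ be networks of depth at most $L$, and let $S$ be the sum of their sizes.
\begin{itemize}
\item[(a)] If $\Phi_1\circ\Phi_2$ is defined, it is a network of size at most $2\size(\Phi_1)+2\size(\Phi_2)$ and depth at most $\depth(\Phi_1)+\depth(\Phi_2)$.
\item[(b)] If the $\Phi_i$ have a common input and $D$ outputs in total, then $(\Phi_1,\ldots,\Phi_n)$ is a network of size at most $2S+2DL$ and depth at most $L$.
\item[(c)] If they are also scalar, then each linear combination of them is a network of size at most $2S+4L$ and depth at most $L$.
\item[(d)] Fixing some inputs, or rescaling inputs or outputs, increases neither size nor depth.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is \citet[Proposition~2.2]{OPS20}. In (d), fixed inputs are absorbed in the first biases, as in \citet[Lemma~4.9]{G22}. For (b), run the networks side by side and carry each finished output to the last layer using $z=z^+-(-z)^+$. For (c), carry only the positive and negative parts of the weighted sum of the networks that have already finished. This takes four weights per layer, and the last layer of each $\Phi_i$ is used at most twice.
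\end{proof}

For $R\ge1$ and $s\in(0,1]$ define
\begin{equation}\label{eq:scales}
\delta_j=R^{-\lambda_j}s^{(1+\zeta)^j},\qquad e_j=R^{p-z_j}s^{(1+\zeta)^j},\qquad j\ge0.
\end{equation}
For a path at distance $R$ from the origin, $e_j$ will be the state error that can be tolerated when $j$ transitions remain. The number $\delta_j$ is the accuracy required of the transition leading to that state.

\begin{lemma}\label{lem:scales}
Let $\varepsilon=sR^{1-k}$.
\begin{itemize}
\item[(a)] We have $e_0=sR=\varepsilon R^k$ and $e_{j+1}=\delta_j^\zeta e_j\le e_j$.
\item[(b)] We have $\delta_j\le\min(e_jR^{-p},R^{-1/\beta})$, with equality if $R=1$ or $s=1$.
\item[(c)] We have $\delta_j\ge\varepsilon^\Lambda$ for $j\le T-1$. Equality holds for $j=T-1$ if $R=1$ and $\Lambda=(1+\zeta)^{T-1}$, and also if $s=1$ and $\Lambda=\lambda_{T-1}/(k-1)$.
\end{itemize}
\end{lemma}
\begin{proof}
Parts (a) and (b) restate the recursion for $z_j$ and $\lambda_j$. For (c), compare \eqref{eq:scales} with $\varepsilon^\Lambda=R^{-(k-1)\Lambda}s^\Lambda$, using $\lambda_j\le(k-1)\Lambda$ and $(1+\zeta)^j\le\Lambda$.
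\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{subsec:upper}

The proof has two parts. We first approximate the rewards as functions of the initial state and the noise. All effects of the irregular dynamics are confined to this part. We then run the backward recursion on these functions, where it involves only maxima and integrals, so that no Lipschitz constants have to be propagated.

Put $K=2cd^{q+1}$, so that $K\geq2$ and $K\ge d$. Let $X_0$ have law $\rho^d$ and set $Z_t=(X_0,Y_0,\ldots,Y_{t-1})$. We regard $G_t=g_d(t,X_t)$ as a function of $Z_t$.

\begin{lemma}\label{lem:path}
There is $C=C(k)$ such that $\|G_t\|_{L^2}\le K^{CT}$ and, for each $\varepsilon\in(0,1]$, there is a network $\hat G_t$ with input $Z_t$ satisfying
\[
\|G_t-\hat G_t\|_{L^2}\le K^{CT}\varepsilon,\qquad\size(\hat G_t)\le K^{CT}\varepsilon^{-\alpha\Lambda}.
\]
\end{lemma}
\begin{proof}
\textbf{1. Construction:} Let $\delta=\varepsilon^\Lambda$ and $H=K\varepsilon^{-1/(k-1)}$, and define
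\[
\hat X_0=X_0,\qquad\hat X_{i+1}=\eta_{\delta,i}(\hat X_i,Y_i),\qquad\hat G_t=\clip_{[-H,H]}\big(\phi_{\varepsilon,t}(\hat X_t)\big).
\]
Each step evaluates one network $\eta_{\delta,i}$ and carries at most $Td$ noise coordinates. Since $\Lambda\ge1$, the size bound follows from Lemma~\ref{lem:calculus}(a) and (b).

For the error, let $M=(10K)^T$ and
\[
R=2\max\big(1,\|X_0\|,\ldots,\|X_T\|,\|Y_0\|,\ldots,\|Y_{T-1}\|\big),\qquad s=\varepsilon R^{k-1}.
\]
Then $|G_t|\le KR$. We claim that on every path
\begin{equation}\label{eq:pathwise}
|G_t-\hat G_t|\le6KM^2sR=6KM^2\varepsilon R^k.
\end{equation}

\textbf{2. Paths with $s>1/(2M)$:} Here $H=KRs^{-1/(k-1)}\le2KMR$. Thus $|G_t|+|\hat G_t|\le3KMR$, which implies \eqref{eq:pathwise}.

\textbf{3. Paths with $s\le1/(2M)$:} Define $\delta_j$ and $e_j$ by \eqref{eq:scales}. We show by induction that
\begin{equation}\label{eq:stateerror}
\|X_i-\hat X_i\|\le(10K)^ie_{T-i},\qquad i=0,\ldots,T.
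\end{equation}
This is trivial for $i=0$. Suppose it holds for some $i<T$, and put $j=T-1-i$. The error in \eqref{eq:stateerror} is at most $MsR\le R/2$, so $X_i$, $\hat X_i$ and $Y_i$ have norm at most $R$. By Lemma~\ref{lem:scales} we have $\delta\le\delta_j$ and $R\le\delta_j^{-\beta}$. Hence both $\eta_{\delta,i}$ and $\eta_{\delta_j,i}$ are within $3K\delta_jR^p\le3Ke_j$ of $f_i$ at the points $(X_i,Y_i)$ and $(\hat X_i,Y_i)$.

We use $\eta_{\delta_j,i}$ as an intermediate map. It depends on the path, but enters only the analysis. We obtain
\begin{align*}
\|X_{i+1}-\hat X_{i+1}\|&\le\|(f_i-\eta_{\delta_j,i})(X_i,Y_i)\|+\|\eta_{\delta_j,i}(X_i,Y_i)-\eta_{\delta_j,i}(\hat X_i,Y_i)\|\\
&\qquad+\|(\eta_{\delta_j,i}-\eta_{\delta,i})(\hat X_i,Y_i)\|\\
&\le9Ke_j+K\delta_j^{-\zeta}(10K)^ie_{j+1}\le(10K)^{i+1}e_j.
\end{align*}
This proves \eqref{eq:stateerror}. Assumption~\ref{ass:main}(ii) and $p\le k$ now give
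\[
|G_t-\phi_{\varepsilon,t}(\hat X_t)|\le2K\varepsilon R^p+KMsR\le3KMsR.
\]
Since $s\le1$, we have $|G_t|\le KR\le H$, and clipping does not increase the error. So \eqref{eq:pathwise} holds in this case too.

\textbf{4. Integration:} Assumption~\ref{ass:main}(iii) and independence give $\E[\|X_i\|^{2k}]\le(2K)^{i+1}$ by induction. Therefore $\E[R^{2k}]\le K^{CT}$. Both $L^2$-bounds follow from this, \eqref{eq:pathwise} and $|G_t|\le KR$.
\end{proof}

Let $A,S\ge1$ and let $\pi$ be a probability measure on a Euclidean space. We say that $F\in L^2(\pi)$ has \emph{type $(A,S)$} if $\|F\|_{L^2(\pi)}\le A$ and for each integer $l\ge0$ there is a network $F_l$ with
\[
\|F-F_l\|_{L^2(\pi)}\le A2^{-l},\qquad\size(F_l)\le S2^{rl}.
\]
The second part of the next lemma follows the argument of \cite{J25}.

\begin{lemma}\label{lem:closure}
Let $r\ge r_0>2$. The following hold with $C=C(r_0)$.
\begin{itemize}
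\item[(a)] If $F,F'\in L^2(\pi)$ have types $(A,S)$ and $(A',S')$, then $\max(F,F')$ has type $(A+A',C(S+S'))$.
\item[(b)] If $F\in L^2(\pi\otimes\nu)$ has type $(A,S)$, then $\bar F=\int F(\cdot,y)\,\nu(dy)\in L^2(\pi)$ has type $(CA,CS)$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), take $\max(F_l,F_l')$ and apply Lemma~\ref{lem:calculus}.

For (b), put $F_{-1}=0$ and $D_j=F_j-F_{j-1}$, so that $\|D_j\|_{L^2(\pi\otimes\nu)}\le3A2^{-j}$. Fix $l$, and let $\tau=(2+r_0)/2$ and $N_j=\lceil2^{\tau(l-j)}\rceil$. With independent samples $Y^{j,i}$ from $\nu$, define
\[
\Gamma=\sum_{j=0}^l\frac1{N_j}\sum_{i=1}^{N_j}D_j(\cdot,Y^{j,i}).
\]
The mean of $\Gamma$ is $\int F_l(\cdot,y)\,\nu(dy)$, which is within $A2^{-l}$ of $\bar F$ by Jensen's inequality. Independence and $\tau>2$ yield
\[
\E\big[\|\Gamma-\bar F\|^2_{L^2(\pi)}\big]\le A^24^{-l}+\sum_{j=0}^l\frac{9A^24^{-j}}{N_j}\le CA^24^{-l}.
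\]
Choose a realization whose squared error is at most this bound. It is a linear combination of networks $F_j$ with some inputs fixed. Since $r-\tau\ge(r_0-2)/2$, their sizes sum to at most
\[
\sum_{j=0}^l2N_jS2^{rj}\le4S2^{rl}\sum_{j=0}^l2^{-(r-\tau)(l-j)}\le CS2^{rl}.
\]
Lemma~\ref{lem:calculus}(c) and (d) complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $t=T$ the claim follows from Assumption~\ref{ass:main}(ii) and (iii). Since $\Lambda$ is non-decreasing in $T$, relabelling the dates reduces the other cases to $t=0$.

Regard $U_t=V_d(t,X_t)$ as a function of $Z_t$, and let $\nu_t$ be the law of $Y_t$. Then \eqref{eq:DP} becomes
\[
U_T=G_T,\qquad U_t=\max\Big(G_t,\int U_{t+1}(\cdot,y)\,\nu_t(dy)\Big).
\]
By Lemma~\ref{lem:path} and $r\ge\alpha\Lambda$, each $G_t$ has type $(K^{CT},K^{CT})$. Applying Lemma~\ref{lem:closure} at each date shows that $U_0=V_d(0,\cdot)$ and the continuation value at time $0$ have type $(A,A)$, where $A=K^{CT}$ and now $C=C(k,r_0)$. Choose $l$ with $A/\varepsilon\le2^l\le2A/\varepsilon$. This gives an $\varepsilon$-approximation of size at most $A(2A/\varepsilon)^r$, as required.

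The construction uses the networks of Assumption~\ref{ass:main} only at accuracies of at least $2^{-l\Lambda}$. Its depth is at most $T+1$ times their largest depth, plus $CT$. This proves the last claim.
\end{proof}

\subsection{Networks for Boolean functions}\label{subsec:tables}

We use the following case of the main upper bound in \cite{BHLM19}. A ReLU architecture with one output, $w$ adjustable parameters and $L$ layers produces at most $(4\mathrm eNL)^{wL}$ sign patterns on any $N\ge wL$ points.

\begin{lemma}\label{lem:hard}
For all large $n$ there is $b\colon\{0,1\}^n\to\{0,1\}$ such that every network $\psi$ with
\[
2^{-n}\sum_{\xi\in\{0,1\}^n}|\psi(\xi)-b(\xi)|^2\le\frac1{16}
\]
satisfies $\size(\psi)\depth(\psi)\ge2^n/(Cn)$. In particular, $\size(\psi)\ge2^{n/2}/(Cn)$.
\end{lemma}
\begin{proof}
Put $N=2^n$ and $M=\lfloor N/(C_0n)\rfloor$ with $C_0\geq3$. We count the sign patterns of $\psi-\frac12$ on $\{0,1\}^n$ over all networks with $\size(\psi)\depth(\psi)\le M$. Constant networks contribute two patterns.

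In any other network, repeatedly delete hidden neurons without outgoing weights, and absorb those without incoming weights into the next biases. At most $\size(\psi)$ weights and $\size(\psi)$ hidden neurons remain. Counting every bias as a parameter, we have $wL\le3M\le N$. The architecture is a directed graph with at most $M$ edges on $n+M+1$ nodes. Hence the number of patterns is at most
\[
2+(n+M+2)^{2M}(4\mathrm eNM)^{3M}\le2^{CMn}\le2^{N/10},
\]
provided that $C_0$ is large enough.

A Hamming ball of radius $N/4$ in $\{0,1\}^N$ has at most $2^{0.82N}$ points. So some $b$ differs from each of these patterns in more than $N/4$ places. At each such place $|\psi-b|\ge\frac12$, and the mean square error exceeds $\frac1{16}$. The last claim follows from $\depth\le\size+1$.
\end{proof}

The next lemma shows that these bounds are almost attained, by a function with a small Lipschitz constant.

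\begin{lemma}\label{lem:table}
Let $n$ be even and $b\colon\{0,1\}^n\to\{0,1\}$. The function
\[
B(u)=\sum_{\xi\in\{0,1\}^n}b(\xi)\,(1-4\|u-\xi\|_1)^+,\qquad u\in\R^n,
\]
extends $b$, takes values in $[0,1]$ and has $\Lip(B)\le4\sqrt n$. It is a network of bounded depth and size at most $Cn2^n$. It is also a network of size at most $Cn2^{n/2}$.
\end{lemma}
\begin{proof}
The summands have disjoint supports, which gives all claims except the last.

\textbf{1. A network that equals $b$ on the vertices:} Put $H=2^{n/2}$ and split $\xi=(\xi',\xi'')$ into halves. Let $J(\xi'')=1+\sum_i2^{i-1}\xi_i''\in\{1,\ldots,H\}$. Store the values of $b$ as binary digits of the numbers $a_{\xi'}=\sum_{\xi''}b(\xi',\xi'')2^{-J(\xi'')}$. A network of size at most $CnH$ computes $J=J(\xi'')$ and
\[
a=a_{\xi'}=\sum_{\omega\in\{0,1\}^{n/2}}a_\omega(1-\|\xi'-\omega\|_1)^+.
\]
Starting from $o=0$, perform for $j=1,\ldots,H$ the updates
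\[
D=\clip_{[0,1]}\big(2^H(a-\tfrac12)+1\big),\qquad a\leftarrow2a-D,\qquad o\leftarrow o+(D-|J-j|)^+.
\]
The variable $a$ remains a multiple of $2^{-H}$ in $[0,1)$. Therefore $D$ is the $j$-th digit of $a_{\xi'}$, and at the end $o=b(\xi)$. Each update needs a bounded number of layers of bounded width. We obtain a network $\Phi$ of size at most $CnH$ with $\Phi=b$ on $\{0,1\}^n$.

\textbf{2. Extension to $\R^n$:} Define
\[
\bar u_i=\clip_{[0,1]}(2u_i-\tfrac12),\qquad\chi(u)=\Big(1-4\sum_i\min(|u_i|,|u_i-1|)\Big)^+.
\]
If $\chi(u)>0$, then $\bar u$ is the vertex nearest to $u$ and $B(u)=b(\bar u)\chi(u)$. Otherwise $B(u)=0$. Hence $B(u)=\min(\chi(u),\Phi(\bar u)^+)$ for all $u$, and Lemma~\ref{lem:calculus} gives the size bound.
\end{proof}

From now on, $n$ is large and even, $b$ is the function from Lemma~\ref{lem:hard} and $B$ is its extension. In dimensions not covered by a construction we use the trivial problem $f=0$, $g=0$, $Y=0$, with $\rho^d$ concentrated at $0$.

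\subsection{Proof of Theorem~\ref{thm:lower} and Proposition~\ref{prop:dim}}\label{subsec:lower}

The first transition writes $b$ into the state at a very small amplitude. It is cheap to approximate unless this amplitude has to be resolved. The later transitions then amplify the signal as quickly as Assumption~\ref{ass:main} permits.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Steps 1--4 give the exponent $\alpha\Lambda$ in both inequalities. Step~5 gives the exponents $1$ and $2$.

\textbf{1. Choice of scales:} Let $\omega=\frac12$ for \eqref{eq:low1} and $\omega=1$ for \eqref{eq:low2}. Use the realization of $B$ of size at most $Cn2^{\omega n}$, which has bounded depth if $\omega=1$. Define $\varepsilon$ by $\varepsilon^{-\alpha\Lambda}=2^{\omega n}$, and put
\[
(R,s)=\begin{cases}(1,\varepsilon)&\text{if }\Lambda=(1+\zeta)^{T-1},\\ (\varepsilon^{-1/(k-1)},1)&\text{otherwise.}\end{cases}
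\]
In both cases $\varepsilon=sR^{1-k}$, and Lemma~\ref{lem:scales} gives
\begin{equation}\label{eq:tight}
e_j\le R,\qquad\delta_j=\min(e_jR^{-p},R^{-1/\beta}),\qquad\delta_{T-1}^{-\alpha}=2^{\omega n}.
\end{equation}

\textbf{2. The problem:} Let $d=n+2$ and write $x=(u,w,v)\in\R^n\times\R\times\R$. Set $Y_t=0$, $g_d(t,x)=v^+$ and $f_t(x,y)=(u,w,h_t(x))$. Here, with $j=T-1-t$,
\begin{align*}
h_0(x)&=\min\big(e_{T-1}B(u/R),\,(w-R)^+\big),\\
h_t(x)&=\min\big(\delta_j^{-\zeta}v^+,\,e_j,\,(w-R)^+\big),\qquad1\le t\le T-1.
\end{align*}
The measure $\rho^d$ spreads mass $R^{-2k}$ uniformly over the points $x_\xi=(R\xi,2R,0)$, $\xi\in\{0,1\}^n$. It puts the remaining mass at $0$.

\textbf{3. Verification of Assumption~\ref{ass:main}:} The reward is itself a network, which gives (ii). We have $\|f_t(x,y)\|\le2\|x\|$ and $\int\|x\|^{2k}\rho^d(dx)\le(n+4)^k$, which gives (iii). For (i), fix $t$, put $j=T-1-t$ and distinguish two cases.

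If $\delta\le\delta_j$, take $\eta_{\delta,t}=f_t$. For $t\ge1$ this network has size at most $Cn$ and Lipschitz constant at most $1+\delta_j^{-\zeta}\le2\delta^{-\zeta}$. For $t=0$, by \eqref{eq:tight}, its Lipschitz constant is at most $1+4\sqrt n$ and its size is at most $Cn^22^{\omega n}\le Cn^2\delta^{-\alpha}$.

If $\delta>\delta_j$, take $\eta_{\delta,t}(x,y)=(u,w,0)$. The error $h_t(x)$ is at most $e_j$ and vanishes unless $w>R$. By \eqref{eq:tight}, either $\delta>R^{-1/\beta}$ or $\delta>e_jR^{-p}$. In the first case the error vanishes on $[-\delta^{-\beta},\delta^{-\beta}]^d$. In the second it is at most $\delta\|x\|^p$ everywhere.

Thus (i) holds. In both cases $\|\eta_{\delta,t}(x,y)\|\le2\|x\|$, and for $\omega=1$ all depths are bounded.

\textbf{4. The lower bound:} Start from $x_\xi$. By Lemma~\ref{lem:scales}(a), the last coordinate at time $t\ge1$ equals $e_{T-t}b(\xi)$, which is non-decreasing in $t$. Hence
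\[
V_d(0,x_\xi)=e_0b(\xi)=\varepsilon R^kb(\xi).
\]
Let $\psi$ be an approximation with error at most $\varepsilon_d=\varepsilon/4$. The points $x_\xi$ have total mass $R^{-2k}$, so
\[
2^{-n}\sum_\xi\big|\psi(x_\xi)/e_0-b(\xi)\big|^2\le\frac{R^{2k}\varepsilon^2}{16e_0^2}=\frac1{16}.
\]
By Lemma~\ref{lem:calculus}(d), Lemma~\ref{lem:hard} applies to $\xi\mapsto\psi(x_\xi)/e_0$. It bounds $\size(\psi)$ if $\omega=\frac12$, and $\size(\psi)\depth(\psi)$ if $\omega=1$, from below by $2^{\omega n}/(Cn)=\varepsilon^{-\alpha\Lambda}/(Cn)$.

\textbf{5. The Monte Carlo term:} We use the standard representation of a Boolean function as an average of parities, as in \cite{BS92}. Write $b(\xi)=\sum_{\iota\in\{0,1\}^n}\hat b(\iota)(-1)^{\langle\xi,\iota\rangle}$. Note that $b\ne0$. Parseval's identity and the Cauchy--Schwarz inequality show that $a_n=1/\sum_\iota|\hat b(\iota)|\ge2^{-n/2}$.

Let $d=n+1$, $x=(u,v)$ and $g_d(t,x)=v$, and let $\rho^d$ be uniform on $\{0,1\}^n\times\{0\}$. Let $P$ be the piecewise linear interpolant of $(-1)^i$ at $i=0,\ldots,n+1$, continued by constants. Set
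\[
f_0(x,y)=\Big(u,\ P\Big(y_d+\sum_{i=1}^n\min(u_i,y_i)\Big)\Big),\qquad f_t(x,y)=x\quad(t\ge1).
\]
Let $Y_0=(\iota,\mathbf 1_{\{\hat b(\iota)<0\}})$ with probability $a_n|\hat b(\iota)|$, and $Y_t=0$ for $t\ge1$. All maps are networks of size at most $Cn$, bounded depth and Lipschitz constant at most $C\sqrt n$, and $\|f_t(x,y)\|\le\|x\|+1$. So Assumption~\ref{ass:main} holds for all parameter values.

By construction $V_d(0,(\xi,0))=a_nb(\xi)$. With $\varepsilon_d=2^{-n/2}/4$, Lemma~\ref{lem:hard} gives $\size(\psi)\ge\varepsilon_d^{-1}/(Cn)$ and $\size(\psi)\depth(\psi)\ge\varepsilon_d^{-2}/(Cn)$. For each of \eqref{eq:low1} and \eqref{eq:low2} we now select the family with the larger exponent.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
We repeat Steps 2--4 above with $R=1$ and the new scales
\[
e_0=1,\qquad e_{j+1}=d^{-q}e_j^{1+\zeta},\qquad\delta_j=e_j.
\]
Then $e_{T-1}^{-\alpha}=d^Q$ with $Q=\alpha q\sum_{i=0}^{T-2}(1+\zeta)^i$. In $h_t$, replace the slope $\delta_j^{-\zeta}$ by $d^q\delta_j^{-\zeta}$. Let $n$ be the largest even integer with $2^{n/2}\le d^Q$, so that $n=O(\log d)$. The remaining $d-n-2$ coordinates vanish under $\rho^d$ and are mapped to zero by $f_t$ and $\eta_{\delta,t}$.

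For large $d$, the powers of $n$ in Step~3 are at most $d^q$, and the Lipschitz constants are at most $2d^q\delta^{-\zeta}$. If $\delta>\delta_j$, the error is at most $e_j<\delta$ everywhere. So Assumption~\ref{ass:main} holds as claimed. Again $V_d(0,x_\xi)=e_0b(\xi)=b(\xi)$. By Lemma~\ref{lem:hard}, a $\frac14$-approximation has size at least $2^{n/2}/(Cn)\ge d^Q/(2Cn)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:diff}}\label{subsec:diff}

\begin{proof}
\textbf{1. Upper bounds:} By \citet[Lemma~4.3]{G22}, for any $\beta>0$ and $m\in\N$ the transition and the noise in \eqref{eq:euler} satisfy the bounds of Assumption~\ref{ass:main}, with $p=2$ and with $\zeta+\beta$ in place of $\zeta$. The networks in the proof of that lemma are built from $\hat\mu$, $\hat\sigma$ and $d^2$ approximate products of size $O(\log(2d/\delta))$. Hence the size exponent $\alpha>0$ is preserved. The time grid enters that proof only through an upper bound on the step size, so the constants are uniform in $T$ and $\Delta\le1$.

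Given $\zeta'>\zeta$, take $\beta=\zeta'-\zeta$ and choose $m$ with $\beta(2m-1)\ge1$. Then \eqref{eq:light} gives $\Lambda=(1+\zeta')^{T-1}$. The first claim in (i) follows from Theorem~\ref{thm:upper} by taking $\zeta'$ close to $\zeta$. The second follows by taking $r_0=3$ and $r=\max(3,\alpha\Lambda)$.

\textbf{2. The model for (ii):} Let $d=n+1$, $x=(u,v)$, $\gamma=1/(1+\zeta)$ and $\delta_*=2^{-n/(2\alpha)}$. Let $\varsigma$ be the even function with $\varsigma(0)=0$ and $\varsigma=1$ on $[1,\infty)$ that interpolates linearly between the values $\varsigma(2^{-i(1+\zeta)})=2^{-i}$, $i\ge0$. It is $\gamma$-H\"older continuous and satisfies
\begin{equation}\label{eq:vol}
\tfrac12\min(|v|,1)^\gamma\le\varsigma(v)\le\min(|v|,1)^\gamma.
\end{equation}
Set $\mu(x)=(0,\delta_*B(u))$ and $\sigma(x)=\mathrm{diag}(0,\ldots,0,\varsigma(v))$. Let $\rho^d$ be uniform on $\{0,1\}^n\times\{0\}$.

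To verify Assumption~\ref{ass:diff}, take $\hat\mu=0$ if $\delta>\delta_*$ and $\hat\mu=\mu$ otherwise. In the latter case Lemma~\ref{lem:table} gives size at most $Cn\delta^{-\alpha}$ and Lipschitz constant at most $4\sqrt n$. To approximate $\varsigma$, keep the node $0$ and the nodes with $i\le I=\lceil\log_2(1/\delta)\rceil$. The resulting interpolant has error at most $\delta$, slope at most $2^{I\zeta}\le(2/\delta)^\zeta$ and size $O(I+1)$.

If $\alpha\ge1$, we may instead take $\varsigma(v)=\min(|v|,1)^\gamma$. Its interpolant at the nodes $\pm(i/N)^{1+\zeta}$, $0\le i\le N=\lceil1/\delta\rceil$, has error at most $\delta$, slope at most $N^\zeta$ and size $O(N)$. The rest of the proof uses only \eqref{eq:vol}.

\textbf{3. Amplification by the noise:} Start from $(\xi,0)$. The first $n$ coordinates stay fixed and the last one satisfies
\[
v_{t+1}=v_t+\delta_*b(\xi)\Delta+\varsigma(v_t)\sqrt\Delta\,\mathcal N_t,
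\]
with independent standard normal $\mathcal N_t$. If $b(\xi)=0$, then $v_t=0$ for all $t$. Therefore $V_d(0,(\xi,0))=\bar Vb(\xi)$ for a number $\bar V$ that does not depend on $\xi$.

To bound $\bar V$ from below, let $b(\xi)=1$ and put $\ell_t=\E[\log\min(|v_t|,1)]$. We have $v_1=\delta_*\Delta$, and $v_t\ne0$ almost surely for $t\geq1$ by induction. Given $v_t$, we can write $v_{t+1}=\lambda(\mathcal N_t+a)$ with $\lambda=\varsigma(v_t)\sqrt\Delta\in(0,1]$ and $a\in\R$. Then $\min(|v_{t+1}|,1)\ge\lambda\min(|\mathcal N_t+a|,1)$, and for every $a$
\[
\E[\log\min(|\mathcal N_t+a|,1)]\ge\frac1{\sqrt{2\pi}}\int_{-1}^1\log|z|\,dz\ge-1.
\]
With $\kappa_0=\log(\mathrm e^2/\Delta)$, we deduce from \eqref{eq:vol} that
\[
\ell_1\ge\log\delta_*-\kappa_0,\qquad\ell_{t+1}\ge\gamma\ell_t-\kappa_0.
\]
Summing the geometric series gives $\ell_T\ge\gamma^{T-1}\log\delta_*-(1+1/\zeta)\kappa_0$. Since $\E[v_T]=T\delta_*\Delta\ge0$, Jensen's inequality yields
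\[
\bar V\ge\E[v_T^+]\ge\tfrac12\E[|v_T|]\ge\tfrac12\mathrm e^{\ell_T}\ge\frac12\Big(\frac{\Delta}{\mathrm e^2}\Big)^{1+1/\zeta}2^{-n/(2\alpha(1+\zeta)^{T-1})}.
\]

\textbf{4. Conclusion:} The number in \eqref{eq:epsdT} is at most $\bar V/4$. If $\psi$ achieves this error, then $\xi\mapsto\psi(\xi,0)/\bar V$ satisfies the hypothesis of Lemma~\ref{lem:hard}. Hence $\size(\psi)\ge2^{n/2}/(Cn)$, which is the claim since $n=d-1$.
\end{proof}

\end{document}
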